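\documentclass[twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{A Short Proof that Orthogonal Fair PCA\\ Has No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
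Fair Principal Component Analysis (FPCA) looks for a low dimensional subspace on which the shortest projection of a given set of targets is as long as possible. Zalcberg and Wiesel showed that, for orthogonal targets, every local minimizer of a factorized form of this problem is globally optimal. We give a short and self-contained proof of their theorem. We split the rows of the factor into those of the worst served targets and the rest. Shrinking the second group decouples the two, and one rank one update of the first group completes the argument. No rotations or iterative constructions are needed. The same argument shows that the original convention of equally many targets and dimensions is necessary, and determines all locally minimal values when it is dropped.
\end{abstract}

\begin{IEEEkeywords}
Fair PCA, Optimization Landscape, Low Rank Factorization, Frame Potential
\end{IEEEkeywords}

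\section{Introduction}
\IEEEPARstart{P}{rincipal} Component Analysis (PCA) chooses a subspace that represents a set of targets well on average, and may therefore represent some of them badly. Fair PCA (FPCA) judges a subspace by its worst target instead. The resulting problem is non-smooth and NP-hard in general \cite{sidiropoulos,tantipongpipat}, so it is useful to know when local search solves it, and why. The goal of this paper is to give a simple explanation in the case of orthogonal targets.

The rank one version of FPCA appears in multicast beamforming \cite{sidiropoulos}. Higher ranks were studied in machine learning by semidefinite relaxation \cite{samadi,tantipongpipat}. Later algorithms use Riemannian descent-ascent \cite{xu} or, for two groups, eigenvalue optimization \cite{shen}.

Our starting point is the work of Zalcberg and Wiesel \cite{zw}. They proposed an unconstrained factorization of FPCA, in the spirit of \cite{burer}, and showed that its local minimizers are globally optimal when the targets are orthogonal \cite[Prop.~2]{zw}. We know of no other proof of this theorem. Theirs has two stages. The first rescales and tilts eigenvectors to show that a local minimizer has orthonormal columns. The second uses two kinds of Givens rotations to show that all the losses are equal. Each stage is iterated over the worst targets, and together they rest on five auxiliary lemmas.

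The main contribution of this paper is a proof that replaces both stages by one short lemma. We work with the rows of the factor and do not try to keep its columns orthonormal. This allows linear perturbations whose effect on every worst target has the same sign. Orthonormality and equality of the losses then come out together at the end. The entire proof is in Section~\ref{sec:analysis} and Appendix~\ref{app:lemma}, and uses nothing beyond the spectral theorem and compactness. As a by-product, we describe what happens when there are more dimensions than targets.

\subsection*{Notations:}
Matrices and vectors are in bold, $[n]=\{1,\dots,n\}$, and $\be_i$ is the $i$'th standard basis vector. The $i$'th row of $\bU$, written as a column, is $\bu_i=\bU^T\be_i$. The Euclidean, Frobenius and spectral norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_2$. A projection is a symmetric idempotent matrix. If $\bB$ has no rows then $\norm{\bB\bv}=0$. Local minimizers are not assumed to be strict.

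\section{Problem formulation}
Given nonzero targets $\bx_1,\dots,\bx_n\in\R^d$ and a rank $r\ge1$, the problem is
\begin{equation}
\text{FPCA:}\quad \max_{\bP}\ \min_{i\in[n]}\ \bx_i^T\bP\bx_i,
\end{equation}
where $\bP$ ranges over the $d\times d$ projections of rank at most $r$. The factorized problem of \cite{zw} is
\begin{equation}
\text{F-FPCA:}\quad \min_{\bU\in\R^{d\times r}}F(\bU),\qquad F=\max_{i\in[n]}f_i,
\end{equation}
with the losses
\begin{equation}\label{eq:loss}
f_i(\bU)=\norm{\bx_i-\bU\bU^T\bx_i}^2-\norm{\bx_i}^2 .
\end{equation}
We call $i\in[n]$ \emph{active} at $\bU$ if $f_i(\bU)=F(\bU)$, and denote the set of active indices by $\cI_\bU$.

We follow the standing convention $d=n$ of \cite[Sec.~II]{zw}, where the space is first reduced to the span of the targets. Proposition~\ref{prop:extra} will show that the theorem is false without it.

\section{Analysis - orthogonal targets}\label{sec:analysis}
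In this section, we state and prove the theorem. Let $w_i=\norm{\bx_i}^2$, and let $H=n/\sum_i w_i^{-1}$ be the harmonic mean of these numbers. The assumptions are those of \cite{zw}:
\begin{enumerate}[label={\bf A\arabic*}:,leftmargin=*]
\item The targets are pairwise orthogonal.
\item $\frac rnH<\min_i w_i$.
\end{enumerate}

\begin{proposition}[Zalcberg and Wiesel]\label{prop:main}
Assume {\bf A1}-{\bf A2} and $d=n$. Then the optimal value of FPCA is $\frac rnH$. Every local minimizer $\bU$ of F-FPCA is a global minimizer, it satisfies $\bU^T\bU=\bI$ and $f_i(\bU)=-\frac rnH$ for all $i$, and $\bU\bU^T$ is a global maximizer of FPCA.
\end{proposition}

\begin{proof}
By {\bf A1} we may choose orthonormal coordinates in which $\bx_i=\sqrt{w_i}\,\be_i$. Expanding \eqref{eq:loss} gives
\begin{equation}\label{eq:rows}
f_i(\bU)/w_i=\norm{\bU\bu_i}^2-2\norm{\bu_i}^2 .
\end{equation}
Summing over $i$, we get for every $\bU$
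\begin{equation}\label{eq:bound}
\frac nH F(\bU)\ \ge\ \sum_{i=1}^n\frac{f_i(\bU)}{w_i}\ =\ \norm{\bU^T\bU-\bI}_F^2-r .
\end{equation}
Thus $F\ge-\frac rnH$, and equality forces orthonormal columns and equal losses. Our task is to show that the value of $F$ at any local minimizer is $-\frac rnH$.

Fix such a value. Among the local minimizers with this value, choose $\bU$ with the fewest active indices. Let $\bA$ consist of the rows of $\bU$ indexed by $\cI_\bU$, keeping their indices, and let $\bB$ consist of the remaining rows. For active $i$, equation \eqref{eq:rows} becomes
\begin{equation}\label{eq:split}
f_i(\bU)/w_i=\big[(\bI-\bA\bA^T)^2\big]_{ii}-1+\norm{\bB\bu_i}^2 .
\end{equation}
Local minimality enters only through the next lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:key}
For this choice of $\bU$:
\begin{enumerate}[label=(\roman*)]
\item $\bB\bA^T=\zero$.
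\item $\bA\bA^T$ is a projection.
\item If $\bA\bA^T\ne\bI$, then $\norm{\bB\bv}^2\ge2\norm{\bv}^2$ for all $\bv\in\ker\bA$.
\end{enumerate}
\end{lemma}

Intuitively, (i) holds because shrinking $\bB$ can only help the active targets. Parts (ii) and (iii) say that nothing is gained by moving a positive or a zero eigenvalue of $\bA\bA^T$ towards $1$.

Substituting (i) and (ii) into \eqref{eq:split} gives
\begin{equation}\label{eq:value}
F(\bU)=-w_i\,[\bA\bA^T]_{ii}\le0\qquad(i\in\cI_\bU).
\end{equation}
By {\bf A2} we have $F(\bU)\ge-\frac rnH>-w_i$, so $\bA\bA^T\neq\bI$ and (iii) applies. If $j\in[n]$ were inactive, then $\bu_j\in\ker\bA$ by (i), and \eqref{eq:rows} and (iii) would give $f_j(\bU)\ge0\ge F(\bU)$, a contradiction. Hence all the indices are active. The rank of a projection is its trace, so \eqref{eq:value} yields
\begin{equation}\label{eq:rank}
\operatorname{rank}\bA=\operatorname{Tr}(\bA\bA^T)=-\frac nH F(\bU).
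\end{equation}
As $d=n$, the matrix $\bB$ has no rows, and (iii) says that $\ker\bA=\{\zero\}$. Therefore $\operatorname{rank}\bA=r$ and $F(\bU)=-\frac rnH$.

Finally, we return to FPCA. Every feasible $\bP$ equals $\bW\bW^T$ for some $\bW\in\R^{d\times r}$, and by \eqref{eq:loss} its objective is $-F(\bW)\le\frac rnH$. We have shown that $\bU\bU^T$ is feasible and attains this bound for every local minimizer $\bU$. A minimizer exists, since $F$ is continuous and, by \eqref{eq:bound}, tends to infinity with $\norm{\bU}_F$.
\end{proof}

Assumption {\bf A2} served only to exclude $\bA\bA^T=\bI$. In that case $F(\bU)=-w_i$ for an active $i$, while $f_i\ge-w_i$ everywhere. So for $d=n$, all local minimizers of $F$ are global under {\bf A1} alone.

{\bf Relation to earlier proofs:}
The idea of perturbing a point so as to shrink its active set, and the trace count \eqref{eq:rank}, are taken from \cite{zw}. Our extremal choice of $\bU$ replaces the two iterations used there. The identity in \eqref{eq:bound} is the usual completion of the square behind the Welch bound, see \cite[Prop.~1]{mixon}. The update that proves (iii) moves a subfamily of vectors in a direction orthogonal to all of them, with coefficients given by a linear dependence. This device comes from the Benedetto-Fickus theorem on the frame potential \cite{benedetto}, see also \cite[Sec.~2]{mixon}. That theorem and its unconstrained analogue \cite{caine} concern smooth sums, and lowering a sum of losses need not lower their maximum. What makes the device work here is the decoupling (i), together with the exact formula \eqref{eq:delta} below, by which all the active losses move in the same direction.

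We end this section with the role of the convention $d=n$. Take $d=3$, $r=1$ and the two targets $\be_1,\be_2$, so that {\bf A1}-{\bf A2} hold. For a single column $\by$ we have $f_i(\by)=(\norm{\by}^2-2)y_i^2$, which is nonnegative near $2\be_3$. Thus $2\be_3$ is a local minimizer with value $0$, whereas the minimum is $-\frac12$. The general picture is as follows.

\begin{proposition}\label{prop:extra}
Assume {\bf A1}-{\bf A2} and $d>n$. The values of $F$ at its local minimizers are exactly
\[
-\frac knH,\qquad k=\max\{0,\,r-(d-n)\},\dots,r .
\]
In particular, non-global local minimizers always exist. The optimal value of FPCA is still $\frac rnH$, and $\bU\bU^T$ is a global maximizer of FPCA for every local minimizer with $\norm{\bU}_2<\sqrt2$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:extra}.
\end{proof}

Large singular values need attention when $d=n$ too. The tilting step in \cite[App.~B]{zw} uses $\lambda^2-2\lambda<0$ for an eigenvalue $\lambda$ of $\bU\bU^T$, and so does not cover $\lambda>2$ as written. The proof of Proposition~\ref{prop:main} above has no such restriction.

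\section{Conclusion}
In this paper, we derived the benign landscape of orthogonal FPCA from two linear perturbations of the rows of the factor. We also showed that reducing the space to the span of the targets, which leaves the optimal value unchanged, is what removes the spurious local minima. Our argument needs exact orthogonality in order to give each target its own row, and it does not address the near-orthogonal case raised in \cite{zw}.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}
The choice of $\bU$ has the following consequence:
\begin{itemize}
\item[($*$)] No sufficiently small change of $\bU$ lowers an active loss without raising another active loss.
\end{itemize}
Indeed, take an open ball around $\bU$ on which $F\ge F(\bU)$ and the inactive losses stay below $F(\bU)$. A point of this ball that violates ($*$) has value $F(\bU)$, so it is also a local minimizer. But it has fewer active indices than $\bU$.

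{\bf Part (i).} Replace $\bB$ by $(1-\epsilon)\bB$ with small $\epsilon>0$. This multiplies the last term of \eqref{eq:split} by $(1-\epsilon)^2$ and leaves the others unchanged. By ($*$), $\bB\bu_i=\zero$ for all active $i$.

{\bf Parts (ii) and (iii).} Let $\bz$ be a unit eigenvector of $\bA\bA^T$ with eigenvalue $\lambda$, and let $\bv\in\R^r$ satisfy $\bA\bv=\alpha\bz$ for some scalar $\alpha$. Replace $\bA$ by $\bA+\bz\bv^T$. Then $\bA\bA^T$ becomes
\[
\bA\bA^T+\delta\,\bz\bz^T,\qquad \delta=2\alpha+\norm{\bv}^2,
\]
so only the eigenvalue belonging to $\bz$ moves. By (i), $\bB\bu_i$ changes from $\zero$ to $z_i\bB\bv$. Hence, by \eqref{eq:split}, each active loss $f_i$ changes by exactly $w_iz_i^2\Delta$, where
\begin{equation}\label{eq:delta}
\Delta=(1-\lambda-\delta)^2-(1-\lambda)^2+\norm{\bB\bv}^2 .
\end{equation}
Since $\Delta$ does not depend on $i$ and $\bz\ne\zero$, ($*$) gives $\Delta\ge0$ whenever $\bv$ is small.

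First take $\bv=\epsilon\bA^T\bz$. Then $\delta=(2\epsilon+\epsilon^2)\lambda$ and $\bB\bv=\zero$, so
\[
0\le\Delta=4\lambda(\lambda-1)\epsilon+O(\epsilon^2)
\]
for small $\epsilon$ of either sign. Thus every eigenvalue is $0$ or $1$, which is (ii).

If $\bA\bA^T\ne\bI$, we may now choose $\bz$ with $\lambda=0$, and take any small $\bv\in\ker\bA$. Then $\delta=\norm{\bv}^2$, so
\[
0\le\Delta=\norm{\bB\bv}^2-2\norm{\bv}^2+\norm{\bv}^4 .
\]
Dividing by $\norm{\bv}^2$ and letting $\bv\to\zero$ along a line gives (iii). \qed

\section{Proof of Proposition~\ref{prop:extra}}\label{app:extra}
We again take $\bx_i=\sqrt{w_i}\,\be_i$. By \eqref{eq:rows}, deleting the last $d-n$ rows of a matrix cannot raise any loss. So \eqref{eq:bound} gives, for every $k$,
\begin{equation}\label{eq:boundk}
F(\bW)\ge-\frac knH\qquad(\bW\in\R^{d\times k}).
\end{equation}
In particular, the value of FPCA is at most $\frac rnH$.

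{\bf No other values occur.} The proof of Lemma~\ref{lem:key} did not use $d=n$. With \eqref{eq:boundk} as the lower bound, the derivation of \eqref{eq:rank} is also unchanged, where $\bB$ now includes the last $d-n$ rows. So a local minimizer with the fewest active indices for its value has all $n$ of them active. Every local minimizer is therefore an admissible choice of $\bU$, and has value $-\frac knH$ with $k=\operatorname{rank}\bA$. By (iii), the matrix $\bB$, which has $d-n$ rows, is injective on $\ker\bA$. Hence $r-k\le d-n$.

If $\norm{\bU}_2<\sqrt2$, then (iii) forces $k=r$. Now (ii) gives $\bA^T\bA=\bI$ and (i) gives $\bB=\zero$. So $\bU\bU^T$ is feasible for FPCA, with objective $\frac rnH$.

{\bf All the listed values occur.} Given $k$ in the stated range, let $\bV\in\R^{n\times k}$ be a minimizer from Proposition~\ref{prop:main} for rank $k$ (with no columns if $k=0$). Let $\bE\in\R^{(d-n)\times(r-k)}$ have orthonormal columns, and put
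\[
\bU=\begin{pmatrix}\bV&\zero\\ \zero&2\bE\end{pmatrix},\qquad\text{so that}\quad F(\bU)=-\frac knH .
\]
For $\bU'$ near $\bU$, write $\bU'\bU'^T=\sum_{l=1}^r\lambda_l\by_l\by_l^T$ with orthonormal $\by_l$ and $0\le\lambda_1\le\dots\le\lambda_r$. By continuity of eigenvalues, $\lambda_l>2$ for $l>k$. Therefore
\[
f_i(\bU')=\sum_{l=1}^r\lambda_l(\lambda_l-2)(\by_l^T\bx_i)^2\ \ge\ f_i(\bW),
\]
where $\bW=(\sqrt{\lambda_1}\,\by_1,\dots,\sqrt{\lambda_k}\,\by_k)$. By \eqref{eq:boundk}, $F(\bU')\ge F(\bU)$, so $\bU$ is a local minimizer. The case $k=r$ shows that FPCA attains $\frac rnH$. \qed

\begin{thebibliography}{10}

\bibitem{sidiropoulos}
N.~D. Sidiropoulos, T.~N. Davidson, and Z.-Q. Luo, ``Transmit beamforming for physical-layer multicasting,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~6, pp. 2239--2251, 2006.

\bibitem{tantipongpipat}
U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala, ``Multi-criteria dimensionality reduction with applications to fairness,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

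\bibitem{samadi}
S.~Samadi, U.~Tantipongpipat, J.~Morgenstern, M.~Singh, and S.~Vempala, ``The price of fair PCA: One extra dimension,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{xu}
M.~Xu, B.~Jiang, W.~Pu, Y.-F. Liu, and A.~M.-C. So, ``An efficient alternating Riemannian/projected gradient descent ascent algorithm for fair principal component analysis,'' arXiv:2210.16076, 2022.

\bibitem{shen}
J.~Shen, A.~Davis, D.~Lu, and Z.~Bai, ``Fair principal component analysis via eigenvalue optimization,'' \emph{BIT Numer. Math.}, vol.~66, art.~17, 2026.

\bibitem{zw}
G.~Zalcberg and A.~Wiesel, ``Fair principal component analysis and filter design,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp. 4835--4842, 2021. Our references are to the version arXiv:2002.06557.

\bibitem{burer}
S.~Burer and R.~D.~C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol.~95, no.~2, pp. 329--357, 2003.

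\bibitem{mixon}
D.~G. Mixon, T.~Needham, C.~Shonkwiler, and S.~Villar, ``Three proofs of the Benedetto-Fickus theorem,'' arXiv:2112.02916, 2021.

\bibitem{benedetto}
J.~J. Benedetto and M.~Fickus, ``Finite normalized tight frames,'' \emph{Adv. Comput. Math.}, vol.~18, pp. 357--385, 2003.

\bibitem{caine}
A.~Caine, T.~Needham, and C.~Shonkwiler, ``Optimization and the topology of spaces of Parseval frames,'' arXiv:2505.14860, 2025.

\end{thebibliography}

\end{document}
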